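\documentclass[11pt]{article}
\usepackage{fullpage,mathpazo}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat{f}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{thm}[dfn]{Theorem}

\title{\bf Multiclass interpolation with margin:\\
the exact limit on fast rates with no regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

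\begin{abstract}
Under a hard-margin condition, regularized kernel classifiers converge exponentially fast. We determine what remains of this when the regularization is removed and noisy labels are interpolated. For well-specified kernel least squares, no fixed continuous kernel attains excess misclassification risk $O(e^{-m_n})$, with $m_n$ non-decreasing, if $\sum_n 1/(nm_n)<\infty$. If the series diverges and $m_n=n^{o(1)}$, an arbitrarily small fixed perturbation of any H\"older kernel attains this rate on regular input distributions, simultaneously for all small regularization parameters, zero included. Thus the rate $n^{-\log\log n}$ is possible, and $n^{-(\log\log n)^{1+\eps}}$ is not.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large models often classify well after being trained to fit every label, including the wrong ones \cite{zhang,belkin}. One would like to know which guarantees of learning theory survive in this regime. The strongest such guarantees are the exponential rates available under a \emph{hard margin}, that is, when the most likely class is always ahead of the others by a fixed amount $\de$.

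These rates go back to \cite{koltchinskii,audibert}. They are now known for stochastic gradient descent \cite{pillaud,nitanda}, structured prediction \cite{cabannes}, support vector machines \cite{cabvig} and some neural networks \cite{hu,tepakbong}. Our starting point is the multiclass analysis of Vigogna, Meanti, De Vito and Rosasco \cite{vigogna}. They show that the classification bias vanishes for every regularization parameter $\la$ below a threshold $\la_*$. They propose this as a reason why less constrained models need not perform worse, and they leave open how exponential convergence interacts with overparameterization. The exponent in their bound is proportional to $n\de^2\la$, so the bound is void at $\la=0$, where an overparameterized model interpolates.

Interpolation has mostly been studied for regression. With independent sub-Gaussian features it can be consistent if the spectrum decays barely fast enough to be summable \cite{bartlett}; see \cite{mallinar} for the corresponding predictions on kernels. In fixed dimension, Laplace and Sobolev kernels are inconsistent \cite{rakhlin,buchholz}, while consistency is restored by adding spikes tuned to the sample size \cite{haas}. These results do not determine the misclassification risk, which can vanish when regression fails \cite{muthukumar}. For classification, there are upper bounds in models whose dimension grows with the sample \cite{chatterji,muthukumar,wang}, and lower bounds for Gaussian models, which have no hard margin \cite{wu,buna}. To our knowledge, for a fixed kernel and a fixed noisy distribution with hard margin, exponential rates had not been excluded and superpolynomial rates had not been obtained.

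We settle this question for the square loss, assuming that the regression function belongs to the hypothesis space. The answer is an integral test. When all labels are noisy, and up to mild regularity conditions, the rate $e^{-m_n}$ is attainable by interpolation if and only if
\begin{equation}\label{eq:test}
 \sum_{n}\frac1{n\,m_n}=\infty .
\end{equation}
Necessity holds for each continuous kernel and each such distribution individually, on any compact metric space. Sufficiency holds on the whole interval $0\le\la\le\la_*$ at once. Hence exponential convergence is lost at interpolation, but a suitable kernel converges faster than every polynomial with no lower bound on $\la$. The threshold does not depend on the dimension, the number of classes, the margin or the noise level.

Section~\ref{sec:setting} introduces the problem and the estimators. Section~\ref{sec:analysis} relates misclassification to the geometry of the kernel, constructs the optimal kernels, and derives the main results, Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:svm}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} lists what remains open.

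\paragraph{Notation.}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the distribution and on the kernel, but not on $n$ or $\la$, and $u\lesssim v$ stands for $u\le Cv$. Numbered constants keep their value. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms, $w_J$ for the restriction of a vector to the indices in $J$, and $t_+=\max\{t,0\}$.

\section{Setting}
\label{sec:setting}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\xx\times\yy$. The space $\xx$ is compact metric, and is the support of the law $\mu$ of $X$. As in \cite{mroueh,vigogna}, the $T\ge2$ classes are identified with unit vectors of $\R^{T-1}$ having mutual inner products $-1/(T-1)$. A vector $v$ is decoded as $Dv\in\arg\max_{y\in\yy}\langle v,y\rangle$. The conditional probabilities $\rho(y\mid x)$ and the regression function $\eta(x)=\E[Y\mid X=x]$ determine each other through
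\[
 \rho(y\mid x)=\tfrac1T+\tfrac{T-1}T\langle\eta(x),y\rangle .
\]
The Bayes rule $c_*=D\eta$ minimizes the probability of misclassification $\rr$, with minimum $\rr_*$.

Let $K$ be a positive definite kernel on $\xx$, with reproducing kernel Hilbert space $\hh$ and sections $K_x=K(\cdot,x)$. We assume throughout that:
\begin{enumerate}[label=\textnormal{(\roman*)},series=ass]
\item\label{a:kernel} $K$ is continuous and $\eta\in\hh^{T-1}$;
\item\label{a:margin} $\rho(c_*(x)\mid x)-\rho(y\mid x)\ge\de>0$ for all $x\in\xx$ and $y\ne c_*(x)$;
\item\label{a:gram} for every $n$, the matrix $\mathbf K=[K(X_i,X_j)]_{i,j\le n}$ is almost surely invertible.
\end{enumerate}
The first two are standard conditions for exponential rates. The third says that the model is overparameterized at every sample size. It holds if $K$ is strictly positive definite and $\mu$ has no atoms.

For $\la>0$, let $\hf_\la$ minimize $\frac1n\sum_{j\le n}\|f(X_j)-Y_j\|^2+\la\|f\|_\hh^2$ over $\hh^{T-1}$. Its limit $\hf_0$ as $\la\to0$ is the interpolant of least norm. We study
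\[
 \ee_n=\E\,\rr(D\hf_0)-\rr_* .
\]
By \ref{a:margin},
\begin{equation}\label{eq:hamming}
 \de\,\PP\{D\hf_0(X)\ne c_*(X)\}\le\ee_n\le\PP\{D\hf_0(X)\ne c_*(X)\},
\end{equation}
and
\begin{equation}\label{eq:decode}
 \|v-\eta(x)\|<\de/2\quad\Longrightarrow\quad Dv=c_*(x).
\end{equation}

We call $x$ \emph{noisy} if $\rho(c_*(x)\mid x)<1$. The lower bounds use the following condition:
\begin{enumerate}[resume*=ass]
\item\label{a:noise} there is $\nu>0$ such that, at every noisy point, two classes have probability at least $\nu$.
\end{enumerate}
By continuity and compactness, \ref{a:noise} is automatic when every point of $\xx$ is noisy.

\section{Analysis}
\label{sec:analysis}

The prediction at a point is a weighted sum of the labels. We will show that a very small probability of error forces these weights to be spread out. In turn, this limits the speed at which the sections $K_{X_1},\dots,K_{X_n}$ can approximate $K_X$. Continuity requires the approximation error to vanish, and the comparison gives \eqref{eq:test}. For the converse, we construct kernels whose approximation error vanishes as slowly as we wish.

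\subsection{Bias-variance down to interpolation}

For all $\la\ge0$ we have $\hf_\la(x)=\sum_jw_{\la,j}(x)Y_j$, where $w_\la(x)=(\mathbf K+n\la I)^{-1}[K(x,X_j)]_{j\le n}$ is the minimizer of
\begin{equation}\label{eq:objective}
 Q_\la(w)=\Big\|K_x-\sum_jw_jK_{X_j}\Big\|_\hh^2+n\la\|w\|^2 .
\end{equation}
Let $\sigma_n(x)^2=\min Q_0$. We decompose
\begin{equation}\label{eq:decomposition}
 \hf_\la(x)-\eta(x)=\Big(\sum_jw_{\la,j}(x)\eta(X_j)-\eta(x)\Big)+\sum_jw_{\la,j}(x)\big(Y_j-\eta(X_j)\big).
\end{equation}
The first term, the bias, causes no difficulty even at $\la=0$.

\begin{lem}\label{lem:bias}
For every $\zeta>0$ there are $\la_*,c>0$ such that, with probability at least $1-e^{-cn}$, we have $\sigma_n(X)\le\zeta$ and the bias at $X$ has norm at most $\zeta$ for all $\la\in[0,\la_*]$.
\end{lem}
\begin{proof}
Given $t>0$, choose $r>0$ such that $\|K_x-K_{x'}\|_\hh\le t$ whenever $x'\in B(x,r)$. By compactness, $\mu_0=\inf_x\mu(B(x,r))>0$. With probability at least $1-e^{-n\mu_0/8}$, the ball $B(X,r)$ contains at least $n\mu_0/2$ sample points. Uniform weights on these points give $\min Q_\la\le t^2+2\la/\mu_0$. By the reproducing property, the bias has norm at most $\|\eta\|_\hh(\min Q_\la)^{1/2}$. Now take $t$, and then $\la_*$, small enough.
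\end{proof}

\subsection{Residual correlations}

Let $S$ be a finite family of inputs with invertible Gram matrix, and let $\Pi_S$ be the orthogonal projection onto the span of their sections. The interpolation weights $w^S(x)$ are given by $\Pi_SK_x=\sum_{x_j\in S}w^S_j(x)K_{x_j}$. We define
\[
 \Gamma_S(x,x')=\langle(I-\Pi_S)K_x,K_{x'}\rangle_\hh,\qquad
 \sigma_S(x)^2=\Gamma_S(x,x),\qquad
 \ga_S(x,x')=\frac{\Gamma_S(x,x')}{\sigma_S(x)\sigma_S(x')} .
\]
For $S=(X_1,\dots,X_n)$ we use the subscript $n$. Note that $\ga_n(x,x')=\langle\xi_n(x),\xi_n(x')\rangle_\hh$, where $\xi_n(x)=(I-\Pi_n)K_x/\sigma_n(x)$ is a unit vector. The next identities are the usual Gram--Schmidt updates.

\begin{lem}\label{lem:update}
Let $S\subset W$, and suppose $\sigma_W(x),\sigma_W(x')>0$. Then:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item the weight of $x'$ in $w^{W\cup\{x'\}}(x)$ is $\Gamma_W(x,x')/\sigma_W(x')^2$;
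\item $\sigma_{W\cup\{x'\}}(x)^2=\sigma_W(x)^2\big(1-\ga_W(x,x')^2\big)$;
\item $\Gamma_W(x,x')=\Gamma_S(x,x')-\sum_{x_j\in W\setminus S}w_j^W(x')\,\Gamma_S(x,x_j)$.
\end{enumerate}
\end{lem}
\begin{proof}
Adding $x'$ enlarges the span by the orthogonal direction $e=K_{x'}-\sum_jw^W_j(x')K_{x_j}$. Projecting $K_x$ on $e$ gives (a) and (b). For (c), take the inner product of $e=(I-\Pi_S)e$ with $K_x$.
\end{proof}

\subsection{Spread weights}

In this subsection and the next we assume \ref{a:noise}. We fix two classes $y_+\ne y_-$ and set
\begin{equation}\label{eq:A}
 A=\{x\in\xx:c_*(x)=y_+,\ \rho(y_-\mid x)\ge\nu\}.
\end{equation}
Finitely many sets of this form cover the noisy points. The following lemma describes the weights of a reliable prediction. Its block argument is borrowed from the study of Rademacher sums \cite{montgomery}.

\begin{lem}\label{lem:spread}
There are $c_0\in(0,1/8]$ and $C_0\ge1$, depending only on $\de$ and $\nu$, with the following property. Fix $x\in A$, inputs $x_1,\dots,x_N$ and weights $w$ with $\|\sum_jw_j\eta(x_j)-\eta(x)\|\le\de/16$. Draw independent labels $Y_j\sim\rho(\cdot\mid x_j)$, and suppose that, for an integer $k\ge1$,
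\[
 \pi:=\PP\Big\{D\Big(\sum_jw_jY_j\Big)\ne y_+\Big\}<c_0^{k+1}/N .
\]
Then, for index sets contained in $\{j:x_j\in A\}$,
\begin{align}
 \textstyle\sum_{l=1}^k\|w_{J_l}\|&\le C_0&&\text{whenever $J_1,\dots,J_k$ are disjoint (possibly empty),}\label{eq:spread1}\\
 \textstyle\sum_{j\in J}(w_j)_+&\le1-\de/4&&\text{whenever $|J|\le k$.}\label{eq:spread2}
\end{align}
\end{lem}
\begin{proof}
For $y\ne y_+$ let
\[
 Z_j^y=\I\{Y_j=y_+\}-\I\{Y_j=y\}=\tfrac{T-1}T\langle Y_j,y_+-y\rangle,\qquad F^y=\sum_jw_jZ^y_j .
\]
Then $\PP\{F^y<0\}\le\pi$ and $0\le\E F^y\le1+\de/8$.

We first bound $L=\max\{|w_j|:x_j\text{ noisy}\}$; if no $x_j$ is noisy there is nothing to prove. Since $|F^y-\E F^y|\le2NL$,
\[
 \E|F^y-\E F^y|=2\,\E(\E F^y-F^y)_+\le3+4NL\pi .
\]
At an index $j$ attaining $L$, two classes have probability at least $\nu$. Let $y\ne y_+$ be one of them. The values of $Z_j^y$ on these two classes differ by at least one, so $\E|Z^y_j-\E Z_j^y|\ge\nu$. Jensen's inequality gives $\nu L\le3+4NL\pi$. If $c_0\le\nu/8$, it follows that $L\le6/\nu$.

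Now take $y=y_-$, and for an index set $J$ let $U_J=\sum_{j\in J}w_j(Z^y_j-\E Z^y_j)$. The complementary sum $U_{J^\complement}$ has variance at most $NL^2$. By Cantelli's inequality, $\PP\{U_{J^\complement}<\de/8\}\ge c_1/N$ for some $c_1=c_1(\de,\nu)>0$. If also $U_J\le-1-\de/4$, then $F^y<0$. By independence, if $c_0\le c_1$,
\begin{equation}\label{eq:tail}
 \PP\{U_J\le-1-\de/4\}\le\pi N/c_1<c_0^k\qquad\text{for every }J .
\end{equation}

Suppose \eqref{eq:spread2} fails for some $J$, which we may take to contain only positive weights. With probability at least $\nu^k$, all labels in $J$ equal $y_-$. Since $\E Z_j^y\ge\de$ on $A$, in that case
\[
 U_J\le-(1+\de)(1-\de/4)\le-1-\de/2 ,
\]
which contradicts \eqref{eq:tail}.

Finally, for each block in \eqref{eq:spread1} we have $\E U_{J_l}^2\ge\nu\|w_{J_l}\|^2$ and $\E U_{J_l}^4\le48\|w_{J_l}\|^4$. H\"older's inequality gives $\E(-U_{J_l})_+=\frac12\E|U_{J_l}|\ge\nu^{3/2}\|w_{J_l}\|/14$. By the Paley--Zygmund inequality, $\PP\{U_{J_l}\le-c_2\|w_{J_l}\|\}\ge c_2$ for some $c_2=c_2(\nu)\in(0,1)$. These $k$ events are independent. If $c_0\le c_2$, then \eqref{eq:tail} for the union of the blocks gives \eqref{eq:spread1} with $C_0=2/c_2$.
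\end{proof}

\begin{dfn}
Weights satisfying \eqref{eq:spread1} and \eqref{eq:spread2} are \emph{$k$-spread}. A pair $(x,W)$ is \emph{good} if $w^W(x)$ is $k$-spread in case $x\in A$, and $w^{W\setminus\{x'\}}(x')$ is $k$-spread for every $x'\in W\cap A$. Otherwise it is \emph{bad}.
\end{dfn}

Goodness involves only the inputs, and does not depend on the order of $W$.

\subsection{From misclassification to correlations}

Spread weights need not have small norm. One weight equal to $1/100$, among many tiny ones, can give constant variance and an exponentially small probability of error. For this reason a lower bound on the variance does not by itself bound $\ee_n$. The key step is to show that such isolated weights are rare. If one influential point is likely to occur, then several occur together with non-negligible probability, and \eqref{eq:spread2} prevents them from screening each other.

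Write $S=(X_1,\dots,X_n)$, $W_l=(X_1,\dots,X_{n+l})$ and $C_1=8C_0/\de$.

\begin{lem}\label{lem:plant}
Let $s>0$ and $h=\lfloor C_1/s\rfloor+1\le k$. Suppose $\PP\{(X,W_l)\text{ is bad}\}\le\beta$ for $0\le l\le h$. Let $V\subset A$ depend measurably on $(X,S)$, and be empty if $X\notin A$. Suppose that $\Gamma_n(X,\cdot)$ has constant sign on $V$, and that for all $x',x''\in V$,
\begin{equation}\label{eq:level}
 |\Gamma_n(X,x')|\ge s\,\sigma_n(x')^2,\qquad|\Gamma_n(X,x'')|\le(1+\de/8)\,|\Gamma_n(X,x')| .
\end{equation}
Then
\[
 \E\,\mu(V)\le\frac hn\big((n+1)\beta\big)^{1/h}+(n+1)\beta .
\]
\end{lem}
\begin{proof}
Call a point of $W_l\cap A$ \emph{heavy} if its weight in $w^{W_l}(X)$ has absolute value at least $\de s/8$. If $X\in A$ and $(X,W_l)$ is good, then by \eqref{eq:spread1} there are fewer than $h$ heavy points.

We claim that, if $l\le h$, the pair $(X,W_l)$ is good and $X_{n+1},\dots,X_{n+l}\in V$, then these $l$ points are all heavy. Let $x'$ be one of them, and let $W=W_l\setminus\{x'\}$. By Lemma~\ref{lem:update}(c), the constant sign, \eqref{eq:level}, and \eqref{eq:spread2} for $w^W(x')$,
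\[
 |\Gamma_W(X,x')|\ge\big(1-(1-\tfrac\de4)(1+\tfrac\de8)\big)|\Gamma_n(X,x')|
 \ge\tfrac{\de s}8\sigma_n(x')^2\ge\tfrac{\de s}8\sigma_W(x')^2 .
\]
The claim follows from Lemma~\ref{lem:update}(a). In particular, $(X,W_h)$ is bad whenever all $h$ added points lie in $V$.

For $1\le l\le h$ consider the events
\[
 E_l'=\{X\in A,\ (X,W_{l-1})\text{ good},\ (X,W_l)\text{ bad}\},\qquad
 E_l=E_l'\cap\{X_{n+1},\dots,X_{n+l}\in V\}.
\]
The event $E'_l$ is invariant under permutations of $W_{l-1}$, and on it $W_{l-1}$ has fewer than $h$ heavy points. On $E_l$, the last $l-1$ points of $W_{l-1}$ are heavy. Averaging over permutations gives
\begin{equation}\label{eq:count}
 \PP\{E_l\}\le(h/n)^{l-1}\,\PP\{E_l'\}\le(h/n)^{l-1}\beta .
\end{equation}

Let $q=\mu(V)$, and condition on a good pair $(X,S)$ with $q>0$. If we add $h$ independent points with law $\mu(\cdot\mid V)$, the pair must turn from good to bad at some step. Therefore
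\[
 1\le\sum_{l=1}^hq^{-l}\,\PP\{E_l\mid X,S\}.
\]
Put $t=\min\{nq/h,1\}$, so that $t^h\le(nq/h)^l$ for $l\le h$. Multiplying by $t^h$, taking expectations and using \eqref{eq:count}, we get
\[
 \E\,t^h\le\PP\{(X,S)\text{ bad}\}+\sum_{l=1}^h(n/h)^l\,\PP\{E_l\}\le(n+1)\beta .
\]
Since $q\le ht/n+t^h$, Jensen's inequality concludes the proof.
\end{proof}

We can now turn a bound on the risk into a bound on the correlations.

\begin{prop}\label{prop:correlation}
There are $C,n_0$ such that the following holds for $n\ge n_0$ and $20\log n\le m\le\sqrt n$. If $\ee_N\le e^{-m}$ for all $n-1\le N\le2n$, then
\[
 \E\big[\ga_n(X,X_{n+1})^{2p}\,\I\{X,X_{n+1}\in A\}\big]\le\frac C{n\,m^{2p-1}},\qquad p=1,2 .
\]
\end{prop}
\begin{proof}
Let $k=\lfloor m/(4\log(1/c_0))\rfloor$. For $n$ large we have $cm\le k\le n$. For $l\le k$, goodness of $(X,W_l)$ involves at most $2n+1$ predictions, each based on between $n-1$ and $2n$ samples. To each we apply Lemma~\ref{lem:bias} with $\zeta=\de/16$, and Lemma~\ref{lem:spread} conditionally on the inputs. By Markov's inequality and \eqref{eq:hamming},
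\[
 \PP\{(X,W_l)\text{ bad}\}\le(2n+1)\big(e^{-c(n-1)}+2n\,c_0^{-k-1}\de^{-1}e^{-m}\big)\le e^{-m/2}=:\beta
\]
for $n$ large. Note that $(n+1)\beta\le e^{-m/4}/n$.

Write $X'=X_{n+1}$. By symmetry, at the cost of a factor two we may restrict the expectation to the event $\sigma_n(X')\le\sigma_n(X)$. There
\[
 \ga_n(X,X')^2=\omega\,\omega',\qquad
 \omega'=\frac{|\Gamma_n(X,X')|}{\sigma_n(X)^2}\ \le\ \omega=\frac{|\Gamma_n(X,X')|}{\sigma_n(X')^2},
\]
and $\omega$ is the absolute weight of $X'$ in $w^{W_1}(X)$. The event that $(X,W_1)$ is bad contributes at most $\beta\lesssim1/(nm^3)$. On its complement $\omega\le C_0$, and we split at $s_0=2C_1/k$.

\emph{Small weights.} If $w$ is $k$-spread, the sum of $w_j^2$ over the indices with $x_j\in A$ and $|w_j|<s_0$ is less than $2ks_0^2$. Otherwise we could greedily form $k$ disjoint blocks with squared norms in $[s_0^2,2s_0^2)$, violating \eqref{eq:spread1} because $ks_0>C_0$. By exchangeability of $W_1$, the range $\omega<s_0$ thus contributes at most $2ks_0^{2p}/(n+1)\lesssim1/(nm^{2p-1})$.

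\emph{Large weights.} Let $\theta=(1+\de/8)^{-1}$. We partition the values of $X'\in A$ with $s_0\le\omega\le C_0$ according to the sign of $\Gamma_n(X,X')$ and the conditions
\[
 s\le\omega<2s,\qquad2s\theta^{b+1}<\omega'\le2s\theta^b,
\]
where $s=2^is_0\le C_0$ and $i,b\ge0$ are integers. Each cell $V$ satisfies \eqref{eq:level}, with $h\le2C_1/s\le k$. By Lemma~\ref{lem:plant},
\[
 \E\,\mu(V)\le\frac{2h}ne^{-m/(4h)}\le\frac{4C_1}{ns}e^{-ms/(8C_1)} .
\]
On the cell, $\ga_n^{2p}\le(4s^2\theta^b)^p$. Summing over the sign and over $b$, the total contribution is at most a constant times
\[
 \frac1n\sum_{i\ge0}(2^is_0)^{2p-1}e^{-m2^is_0/(8C_1)}\lesssim\frac1{nm^{2p-1}} . \qedhere
\]
\end{proof}

We will use the following elementary fact. If $(m_n)$ is positive and non-decreasing, then
\begin{equation}\label{eq:superlog}
 \sum_n\frac1{nm_n}<\infty\quad\Longrightarrow\quad\frac{m_n}{\log n}\to\infty ,
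\end{equation}
as one sees by summing over the indices between $\sqrt n$ and $n$.

\begin{prop}\label{prop:power}
Suppose every point is noisy. There is $C$ with the following property. Let $(m_n)$ be positive and non-decreasing, with $m_n/\log n\to\infty$ and $m_n\le\sqrt n$ for large $n$. If $\ee_n=O(e^{-m_n})$, then for some $b>0$ and all large $n$,
\[
 \PP\Big\{\sigma_n(X)^2\ge b\exp\Big(-C\sum_{j\le n}\frac1{jm_j}\Big)\Big\}\ge\frac12 .
\]
\end{prop}
\begin{proof}
Write $\ga_j=\ga_j(X,X_{j+1})$. For a measurable set $A'$,
\[
 \E\big[\ga_j^{2p}\,\I\{X,X_{j+1}\in A'\}\big]=\E\,\Big\|\int_{A'}\xi_j(x)^{\otimes2p}\,d\mu(x)\Big\|^2 .
\]
The square root of this quantity is therefore subadditive over partitions. We partition $\xx$ into finitely many subsets of sets of the form \eqref{eq:A}, and apply Proposition~\ref{prop:correlation} with $m=m_{j-1}/2$. This gives
\[
 \E\ga_j^{2}\le\frac C{jm_{j-1}},\qquad\E\ga_j^4\le\frac C{jm_{j-1}^3}
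\]
for all $j$ from some $j_0$ on. In particular $\sum_j\ga_j^4<\infty$ almost surely. By \ref{a:gram}, each $\ga_j^2<1$. Hence
\[
 B=\sigma_{j_0}(X)^2\prod_{j\ge j_0}(1-\ga_j^2)e^{\ga_j^2}>0\quad\text{almost surely}.
\]
The factors are at most one, so Lemma~\ref{lem:update}(b) yields $\sigma_n(X)^2\ge B\exp(-\sum_{j_0\le j<n}\ga_j^2)$. Choose $b$ with $\PP\{B\ge b\}\ge3/4$. By Markov's inequality, the sum is at most four times its mean with probability at least $3/4$.
\end{proof}

\subsection{Rough kernels}

For the converse we work in Euclidean space, and assume:
\begin{enumerate}[resume*=ass]
\item\label{a:regular} $\xx\subset\R^d$, and there are $a\in(0,d]$ and $C_\mu$ with $C_\mu^{-1}r^a\le\mu(B(x,r))\le C_\mu r^a$ for $x\in\xx$, $0<r\le1$;
\item\label{a:base} the components of $\eta$ lie in the reproducing kernel Hilbert space of a H\"older continuous kernel $K^0$.
\end{enumerate}
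Condition \ref{a:regular} covers densities bounded above and below on Lipschitz domains and on compact submanifolds.

Let $\varphi(v)$ be the volume of the intersection of two balls of unit diameter centered at $0$ and $v$, normalized so that $\varphi(0)=1$. This function is radial, positive definite and Lipschitz, takes values in $[0,1]$, and vanishes for $\|v\|\ge1$. A \emph{profile} is a non-increasing function $\eps:[0,\infty)\to(0,1/2]$ with
\[
 \int_0^\infty\eps(u)\,du=\infty,\qquad u\,\eps(u)\to0,\qquad\eps(u)=e^{-o(u)}\quad(u\to\infty).
\]
Given a profile, we set $g(u)=\exp(-\int_0^u\eps)$ and
\begin{equation}\label{eq:G}
 G(x,x')=\int_0^\infty\varphi\big(e^u(x-x')\big)\,\eps(u)g(u)\,du .
\end{equation}
Since $\int\eps=\infty$, we have $\int_u^\infty\eps g=g(u)$. Thus the scale $e^{-u}$ carries a fraction $\eps(u)$ of the mass of all finer scales. The kernel $G$ is continuous, strictly positive definite and bounded by one. For every $\tau>0$, the kernel $K=K^0+\tau G$ then satisfies \ref{a:kernel} and \ref{a:gram}. The construction combines the spikes of \cite{haas} with the slow spectral decay of \cite{bartlett}.

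\begin{prop}\label{prop:upper}
Assume \ref{a:regular} and \ref{a:base}. Let $K=K^0+\tau G$ and $M_n=1/\eps(\frac{\log n}{4d})$. For every $\zeta>0$ there are $\la_*,c>0$ such that, for all large $n$,
\[
 \PP\Big\{\sup_{0\le\la\le\la_*}\|\hf_\la(X)-\eta(X)\|>\zeta\Big\}\le e^{-cM_n}.
\]
\end{prop}
\begin{proof}
Dividing $K$ and $\la$ by $\tau$, we may take $\tau=1$. Write $M=M_n$, so that $M=n^{o(1)}$ and $M/\log n\to\infty$. For a constant $\kappa\in(0,1]$ to be chosen, let
\[
 k=\kappa M,\qquad r=(k/n)^{1/a},\qquad u_0=\log(1/r),\qquad g_0=g(u_0).
\]
For large $n$ we have $u_0\ge(\log n)/(2d)$, hence $\eps(u)\le1/M$ for $u\ge u_0/2$. Moreover $g_0=n^{-o(1)}$.

\emph{Splitting the kernel.} Let $K^{\rm f}$ be the part of \eqref{eq:G} with $u\ge u_0$, and let $K^{\rm c}=K-K^{\rm f}$. Both are positive definite, and
\begin{equation}\label{eq:fine}
 K^{\rm f}(x,x)=g_0,\qquad0\le K^{\rm f}(x,x')\le\frac{g_0}M\Big(\log\frac r{\|x-x'\|}\Big)_+ .
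\end{equation}
Since $g(u)\le g_0e^{(u_0-u)/2}$ for $u\le u_0$, splitting at $u_0/2$ gives $\int_0^{u_0}e^u\eps g\,du\le r^{-1/2}+2g_0/(Mr)$. Every fixed positive power of $r$ is eventually less than $g_0/M$. Using that $\varphi$ is Lipschitz and $K^0$ is H\"older, we obtain, in the norm associated with $K^{\rm c}$,
\begin{equation}\label{eq:coarse}
 \|K^{\rm c}_x-K^{\rm c}_{x'}\|^2\lesssim\frac{g_0}M\Big(1+\frac{\|x-x'\|}r\Big).
\end{equation}

\emph{The inputs.} Put $X_0=X$. Let $\Omega$ be the event that $B(X_0,r)$ contains at least $k/(2C_\mu)$ sample points and that
\[
 \sum_{0\le j\le n,\ j\ne i}\Big(\log\frac r{\|X_i-X_j\|}\Big)_+\le C_2k\quad\text{for all }0\le i\le n,\qquad C_2=\frac{2(C_\mu+1)}a .
\]
Given $X_i$, the summands $L_j$ are independent and satisfy $\PP\{L_j>t\}\le C_\mu r^ae^{-at}$. Hence $\E e^{aL_j/2}\le1+C_\mu k/n$. Chernoff's bounds give $\PP\{\Omega^\complement\}\le(n+1)e^{-k}+e^{-k/(8C_\mu)}$. We fix $\kappa$ so that $\theta:=C_2\kappa\le\min\{1/2,\zeta/16\}$.

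\emph{The weights.} Work on $\Omega$ and fix $\la\ge0$. Define a matrix $B$ and a vector $b$ by
\[
 [K^{\rm f}(X_i,X_j)]_{1\le i,j\le n}+n\la I=(g_0+n\la)(I+B),\qquad[K^{\rm f}(X,X_j)]_{1\le j\le n}=(g_0+n\la)\,b .
\]
By \eqref{eq:fine}, $B$ is symmetric and non-negative with row sums at most $\theta$, and $\|b\|_1\le\theta$. Let $v=(I+B)^{-1}b=\sum_{l\ge0}(-B)^lb$. The $l$-th term has $\ell^1$ norm at most $\theta^{l+1}$, and is supported on points within distance $(l+1)r$ of $X$. Therefore
\begin{equation}\label{eq:v}
 \|v\|_1\le2\theta,\qquad\sum_j|v_j|\Big(1+\frac{\|X_j-X\|}r\Big)\le3 .
\end{equation}
Completing the square shows that, up to an additive constant, \eqref{eq:objective} at $x=X$ equals
\[
 (g_0+n\la)\,(w-v)^\top(I+B)(w-v)+\Big\|K^{\rm c}_X-\sum_jw_jK^{\rm c}_{X_j}\Big\|^2 .
\]
We evaluate this at $w=v+(1-\sum_jv_j)\bar w$, where $\bar w$ is the uniform probability vector on the sample points in $B(X,r)$. The first term is at most $C(g_0+n\la)/k$. Since $\sum_jw_j=1$, the second is $\|\sum_jw_j(K^{\rm c}_X-K^{\rm c}_{X_j})\|^2$, which is at most $Cg_0/M$ by \eqref{eq:coarse} and \eqref{eq:v}. The minimizer does at least as well, and $I+B\succeq I/2$. Thus
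\begin{equation}\label{eq:l2}
 \|w_\la(X)-v\|^2\lesssim1/k .
\end{equation}

\emph{The labels.} In the second term of \eqref{eq:decomposition}, the part with weights $v$ has norm at most $2\|v\|_1\le\zeta/4$. By \eqref{eq:l2} and Hoeffding's inequality in each coordinate, given the inputs, the remaining part exceeds $\zeta/4$ with probability at most $2Te^{-ck}$. Lemma~\ref{lem:bias} provides $\la_*$ for which the bias is at most $\zeta/4$, outside an event of probability $e^{-cn}$.

Finally, on $\Omega$ we have $\mathbf K\succeq g_0I/2$, so $\|\partial_\la\hf_\la(X)\|\le Cn^2/g_0^2\le n^3$ for large $n$. It suffices to take a union bound over a grid of mesh $n^{-4}$ in $[0,\la_*]$. All polynomial factors are absorbed, because $k/\log n\to\infty$.
\end{proof}

\subsection{Main results}

From now on, $(m_n)$ is a positive non-decreasing sequence.

\paragraph{Square loss.}
The first theorem shows that \eqref{eq:test} is necessary. It also shows that, under \ref{a:noise}, interpolation converges exponentially if and only if there is no label noise.

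\begin{thm}\label{thm:lower}
Assume \ref{a:kernel}--\ref{a:gram}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If every point is noisy and $\sum_n1/(nm_n)<\infty$, then $\limsup_ne^{m_n}\ee_n=\infty$.
\item The same conclusion holds if \ref{a:noise} is satisfied, the noisy points have positive probability, and $\sum_n1/(n\sqrt{m_n})<\infty$.
\item If no point is noisy, there are $\la_*,c>0$ such that
\[
 \PP\{D\hf_\la(X)\ne c_*(X)\text{ for some }\la\in[0,\la_*]\}\le e^{-cn}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
For (a) and (b), suppose that $\ee_n=O(e^{-m_n})$. Replacing $m_n$ by $\min\{m_n,\sqrt n\}$ preserves this bound and the convergence of the series. By \eqref{eq:superlog}, $m_n/\log n\to\infty$. We will contradict the fact that $\sigma_n(X)\to0$ in probability, which is part of Lemma~\ref{lem:bias}.

In case (a), Proposition~\ref{prop:power} shows that $\sigma_n(X)$ exceeds a positive constant with probability at least $1/2$ for all large $n$.

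In case (b), choose $A$ as in \eqref{eq:A} with $\mu(A)>0$, and let $\Sigma_n=\int_A\xi_n\otimes\xi_n\,d\mu$. The projection $P=\Pi_{2n}-\Pi_n$ has rank $n$, and $1-\sigma_{2n}(x)^2/\sigma_n(x)^2=\|P\xi_n(x)\|_\hh^2$. By Proposition~\ref{prop:correlation} with $p=1$ and $m=m_{n-1}/2$, for large $n$,
\[
 \E\Big[\I\{X\in A\}\Big(1-\frac{\sigma_{2n}(X)^2}{\sigma_n(X)^2}\Big)\Big]
 =\E\operatorname{tr}(P\Sigma_n)\le\big(n\,\E\|\Sigma_n\|_{\rm HS}^2\big)^{1/2}\lesssim\frac1{\sqrt{m_{n-1}}} .
\]
The right-hand side is summable along $n=2^i$. The ratios $\sigma_{2n}(X)^2/\sigma_n(X)^2$ are positive by \ref{a:gram}, so their product along $n=2^i$ is positive almost surely on $\{X\in A\}$. Hence $\lim_n\sigma_n(X)>0$ with positive probability.

In case (c), the second term of \eqref{eq:decomposition} vanishes. Apply Lemma~\ref{lem:bias} and \eqref{eq:decode}.
\end{proof}

The second theorem shows that \eqref{eq:test} is sufficient.

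\begin{thm}\label{thm:upper}
Suppose $m_n=n^{o(1)}$ and $\sum_n1/(nm_n)=\infty$. There is a continuous radial kernel $G$ on $\R^d$, depending only on $d$ and $(m_n)$, with the following property. Let the distribution and $K^0$ satisfy \ref{a:margin}, \ref{a:regular} and \ref{a:base}, and let $K=K^0+\tau G$ with $\tau>0$. Then there is $\la_*>0$ such that
\[
 \E\sup_{0\le\la\le\la_*}\big(\rr(D\hf_\la)-\rr_*\big)=O(e^{-m_n}).
\]
\end{thm}
\begin{proof}
Let $m'_n=\max\{m_{n+1},1+\log n\}$ and $s_n=\sum_{j\le n}1/(jm'_j)$. Then $s_n\to\infty$. Otherwise \eqref{eq:superlog} would give $m'_n=m_{n+1}$ for large $n$, contradicting the hypothesis. Set
\[
 M_n=2m'_n(1+s_n),\qquad\eps(u)=1/M_{\lceil e^{4du}\rceil}.
\]
The sequence $M_n$ is non-decreasing, with $M_n=n^{o(1)}$ and $M_n/m'_n\to\infty$. By the Abel--Dini theorem, a divergent positive series remains divergent when each term is divided by the corresponding partial sum. Hence $\sum_n1/(nM_n)=\infty$, and $\eps$ is a profile. Define $G$ by \eqref{eq:G}. The expectation in the statement is at most the probability that $D\hf_\la(X)\ne c_*(X)$ for some $\la\le\la_*$. We conclude by \eqref{eq:decode} and Proposition~\ref{prop:upper} with $\zeta=\de/4$.
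\end{proof}

Since the supremum is inside the expectation, the bound covers any data-dependent choice of $\la\le\la_*$. Together, the two theorems give the announced characterization. Fix a distribution satisfying \ref{a:margin}, \ref{a:regular} and \ref{a:base} whose points are all noisy, and let $m_n=n^{o(1)}$. \emph{Some kernel satisfying \ref{a:kernel} and \ref{a:gram} has $\ee_n=O(e^{-m_n})$ if and only if \eqref{eq:test} holds.}

\paragraph{Maximum margin.}
The upper bound extends to the hard-margin support vector machine
\[
 \hf_{\rm svm}=\arg\min\big\{\|f\|_\hh:\ \langle f(X_i),Y_i-y\rangle\ge\tfrac T{T-1}\text{ for all }i\le n,\ y\ne Y_i\big\}.
\]
For $T=2$, this is the limiting direction of the regularized logistic and exponential estimators as $\la\to0$ \cite{rosset}. The proof uses the leave-one-out criterion for support vector proliferation of \cite{hsu}; see \cite{wang} for the multiclass phenomenon.

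\begin{thm}\label{thm:svm}
In the setting of Theorem~\ref{thm:upper}, suppose that $\rho(y\mid x)>0$ for all $x\in\xx$ and $y\in\yy$. Then $\PP\{\hf_{\rm svm}\ne\hf_0\}=O(e^{-m_n})$, and hence $\E\,\rr(D\hf_{\rm svm})-\rr_*=O(e^{-m_n})$.
\end{thm}
\begin{proof}
The set $\eta(\xx)$ is compact and lies in the interior of the convex hull of $\yy$. Let $v_i$ be the value at $X_i$ of the interpolant computed without $(X_i,Y_i)$. By Proposition~\ref{prop:upper}, all $v_i$ lie in this convex hull, except with probability at most $ne^{-cM_{n-1}}=O(e^{-m_n})$. Suppose they do.

Write $\hf_0=\sum_iK_{X_i}\alpha_i$. The update in the proof of Lemma~\ref{lem:update} gives $\alpha_i=(Y_i-v_i)/\sigma_{S\setminus\{X_i\}}(X_i)^2$, which is a non-negative combination of the vectors $Y_i-y$. The interpolant meets all constraints with equality. Hence every feasible $f$ satisfies
\[
 \langle f-\hf_0,\hf_0\rangle_\hh=\sum_i\langle f(X_i)-Y_i,\alpha_i\rangle\ge0,
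\]
and $\hf_0$ is the feasible point of least norm.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section $\xx\subset\R^d$ and every point is noisy. Covering $\xx$ by $O(\sqrt n)$ small cubes shows that, with probability tending to one, some sample point lies within $n^{-1/(2d)}$ of $X$. This bounds $\sigma_n(X)$ by the modulus of continuity of $x\mapsto K_x$ at that distance.

\paragraph{An explicit kernel.}
The profile $\eps(u)=1/((e+u)\log(e+u))$ has $g(u)=1/\log(e+u)$, and gives
\[
 G(x,x')=\int_0^\infty\frac{\varphi(e^u(x-x'))}{(e+u)\log^2(e+u)}\,du .
\]
Under \ref{a:regular} and \ref{a:base}, Proposition~\ref{prop:upper} yields $\ee_n=O(n^{-c\log\log n})$ for $K=K^0+\tau G$. The order of the exponent is exact. Splitting the integral at $u=\frac12\log(1/\|x-x'\|)$ shows that $\sigma_n(X)^2\lesssim1/\log\log n$ with probability tending to one. If $\ee_n=O(n^{-L\log\log n})$, Proposition~\ref{prop:power} gives $\sigma_n(X)^2\ge b(\log\log n)^{-C/L}$ with probability at least $1/2$, for some $b>0$. This is impossible for $L>C$.

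\paragraph{Regular kernels.}
The roughness of $G$ cannot be avoided. Suppose $\ee_n$ decays faster than every power of $n$. Then Proposition~\ref{prop:power} applies with $m_n=\min\{\sqrt n,\,1-\log\sup_{N\ge n}\ee_N\}$, and gives $\sigma_n(X)\ge(\log n)^{-o(1)}$ with probability at least $1/2$. Hence $\|K_x-K_{x'}\|_\hh$ cannot be bounded, for nearby points, by a negative power of $\log(1/\|x-x'\|)$. Under \ref{a:kernel}--\ref{a:gram}, this rules out superpolynomial rates for every H\"older kernel, including the Gaussian, Mat\'ern and ReLU neural tangent kernels.

\paragraph{Kernels that change with $n$.}
It matters that the kernel is fixed. Following \cite{haas}, add to $K^0$ the spike $n\la\,\varphi(e^n(x-x'))$, with $\la>0$ small and fixed. Unless two of the $n+1$ inputs are within distance $e^{-n}$, the interpolant agrees at $X$ with the ridge estimator for $K^0$. Under \ref{a:regular} and \ref{a:base}, it therefore inherits the exponential rate of that estimator. In this case the regularization has been moved into the kernel.

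\section{Conclusions}
\label{sec:conclusions}

A hard margin removes the bias of kernel least squares all the way down to $\la=0$. With noisy labels, however, no interpolating kernel keeps the variance small enough for exponential convergence. The rates that remain are described exactly by the divergence of $\sum_n1/(nm_n)$. They are faster than every polynomial, and can be achieved simultaneously for all small amounts of regularization.

Some questions are not answered here. Our lower bounds concern the square loss; for the support vector machine we have proved only the upper bound. They also use $\eta\in\hh^{T-1}$, through Lemma~\ref{lem:bias}, and we do not know whether a misspecified kernel can do better. When only part of the space is noisy, Theorem~\ref{thm:lower}(b) excludes the rate $\exp(-(\log n)^{2+\eps})$, but we have not shown that the exponent $2$ is sharp. Finally, it would be interesting to know whether models that learn their features, such as neural networks outside the kernel regime, are subject to the same test.

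\end{document}
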